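# On provable scarcity of almost equilateral sets in normed spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean space of dimension $d$ contains exponentially many points at nearly equal mutual distances. Whether every normed space does is a long-standing question. It is known that every normed space contains exponentially many points whose distances agree up to a factor $\sqrt2+\varepsilon$. This paper answers the question in the negative and shows that $\sqrt2$ is the exact threshold. We give an explicit $d$-dimensional space in which, for every $D<\sqrt2$, a set whose distances agree up to a factor $D$ has at most $\exp(C_D\,d^{2/3}\log d)$ points. The space consists of rectangular matrices with the operator norm, and for such matrices we determine the logarithm of the largest size up to a logarithmic factor. The proof reads a matrix as a table of node features and follows the similarity of its aggregated representations.

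## 1 Introduction

A finite subset of a normed space is *$D$-equilateral* if its largest distance is at most $D$ times its smallest nonzero distance. In Euclidean space, independent random points give $(1+\varepsilon)$-equilateral sets of size exponential in the dimension. This suggests the following question, studied in [4, 5, 6].

> For every $D>1$, is there $c_D>0$ such that every $d$-dimensional normed space contains a $D$-equilateral set of at least $e^{c_Dd}$ points?

The answer is positive for several large classes of spaces. For arbitrary spaces it is positive when $D>\sqrt2$, by a result of Bourgain and of Arias-de-Reyna, Ball and Villa [4]. To our knowledge, the question has remained open for every $1<D<\sqrt2$.

Our approach has a parallel in the analysis of edge reconstruction attacks by Wu et al. [15]. A linear graph neural network turns a feature matrix $X$ into representations $X^\top a$, where $a$ is a vector of aggregation weights. Wu et al. show that for independent Gaussian features, the similarity of two representations is governed by the overlap of their weights, because the cross terms between independent features are negligible.

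The operator norm is the largest length of a representation with $|a|=1$, so this principle also describes distances between matrices. Two independent wide Gaussian matrices of norm about $1$ have negligible cross terms, and hence are at distance about $\sqrt2$. A large sample also contains two matrices with nearly opposite representations, and these are at distance about $2$. We show that no large family of matrices, however it is designed, avoids this gap. Our findings are as follows.

1. **Failure below $\sqrt2$.** For $D<\sqrt2$, a $D$-equilateral set of $k\times m$ matrices has at most $\exp(C_D(k^2+m)\log 2k)$ elements. For $m=k^2$ this is subexponential in the dimension $km$, which answers the question.
2. **Gaussian behavior of arbitrary features.** Every finite family of matrices has a large subfamily whose radius is essentially at most half of the original diameter. Every large bounded family contains a pair whose cross terms are essentially nonnegative under all aggregations.
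3. **Nearly matching constructions.** For every $D>1$ and $k\le m$ there are $D$-equilateral sets of $\exp(c_D(k^2+m))$ matrices.

## 2 Related works

### 2.1 Almost equilateral sets in special spaces

Bastero, Bernués and Kalton [5] answered the question positively for spaces with a 1-subsymmetric basis. They phrase it as embedding the vertex set of the $\ell_\infty^n$-cube, which is an equilateral set of $2^n$ points. Bastero, Peña and Schechtman [6] did the same for Schatten classes of square matrices. In uniformly convex spaces, concentration of measure gives a positive answer with a constant depending on the modulus of convexity; see [4]. Our example shows that the result of [6] does not extend to rectangular matrices.

### 2.2 Results for arbitrary norms

The closest earlier result is the following [4]. For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that the unit ball of every $d$-dimensional normed space contains $e^{c(\varepsilon)d}$ points at mutual distances at least $\sqrt2(1-\varepsilon)$. These distances are at most $2$, which settles every $D>\sqrt2$.

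Ostrovskii and Randrianantoanina [10] study other metrics that embed with bounded distortion into all spaces of a given dimension. Altschuler and Tikhomirov [3], and Altschuler, Dodos, Tikhomirov and Tyros [2], obtain dimension bounds valid for all norms when a graph is represented by thresholding distances.

### 2.3 Sources of the techniques

The proof borrows several ideas. Conditioning to remove correlations at a small cost in entropy is familiar from [11, 8]. Turning a vector around by many slowly rotating projections is the dragging form of the quantum Zeno effect [1, 9]. Here the projections are conditional expectations. We pass from average bounds to operator norm bounds by matrix multiplicative weights [13]. Theorem 5.2 is a matrix analogue of Rankin's bound [12] on vectors with pairwise negative inner products.

## 3 Preliminaries

**Setup and notations.** Let $\mathbb M_{k,m}$ be the space of real $k\times m$ matrices with the operator norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. For matrices, $\langle B,X\rangle=\operatorname{tr}B^\top X$ and $\|X\|_F^2=\langle X,X\rangle$. The positive semidefinite order is $\preceq$, and logarithms are natural. For a normed space $E$, let $N_D(E)$ be the largest size of a $D$-equilateral subset.

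**Aggregated representations.** We regard the rows of $X\in\mathbb M_{k,m}$ as the features of $k$ nodes. Weights $a\in\mathbb R^k$ produce the representation $X^\top a\in\mathbb R^m$. For any center $Z$,
$$
\|X-Y\|^2=\max_{|a|=1}\Big(|(X-Z)^\top a|^2+|(Y-Z)^\top a|^2-2\big\langle (X-Z)^\top a,(Y-Z)^\top a\big\rangle\Big). \tag{1}
$$
We will bound the two lengths and the cross term separately.

## 4 Almost equilateral sets below distortion $\sqrt2$

The following theorem is our main result. Proofs are given in appendix B.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $1\le D<\sqrt2$ and $\delta=(D^{-2}-\tfrac12)/13$. Then for all $k,m\ge1$,*
$$
\log N_D(\mathbb M_{k,m})\le C\delta^{-5}(k^2+m)\log 2k .
$$

Given $d\ge2$, put $k=\lceil d^{1/3}\rceil$ and let $E_d$ be any $d$-dimensional subspace of $\mathbb M_{k,k^2}$. Theorem 4.1 then gives the following.

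**Corollary 4.2.** *For every $D<\sqrt2$ there is $C_D$ such that $N_D(E_d)\le\exp(C_D\,d^{2/3}\log d)$ for all $d\ge2$.*

The question of section 1 therefore has a negative answer for every $1<D<\sqrt2$, while by [4] it has a positive answer for every $D>\sqrt2$. In terms of embeddings, the $N$-point equilateral metric embeds into $E_d$ with distortion $\sqrt2+\varepsilon$ for some $d=O_\varepsilon(\log N)$. Distortion $\sqrt2-\varepsilon$ requires $d\ge(\log N)^{3/2-o(1)}$.

*Remark 4.3 (Approaching the threshold).* The dependence on $\delta$ is polynomial, so $D$ may tend to $\sqrt2$. For example, $\log N_D(E_d)=o(d)$ still holds for $D=\sqrt2-d^{-1/20}$.

## 5 Aggregation of arbitrary features

Theorem 4.1 rests on two statements about finite families of matrices, neither of which assumes any separation. The first controls the lengths in (1).

**Theorem 5.1.** *Let $0<\delta\le1/10$, and let $S\subset\mathbb M_{k,m}$ be a nonempty finite set of diameter at most $1$. There are a subset $A\subset S$ and a matrix $Z$ such that*
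$$
\log\frac{|S|}{|A|}\le 2000\,\delta^{-5}(k^2+m)\log 2k,\qquad \|X-Z\|^2\le\tfrac14+5\delta\quad\text{for all }X\in A .
$$

A large regular simplex of diameter $1$ in Euclidean space has squared radius about $1/2$. Theorem 5.1 lowers this to about $1/4$, the value for a centrally symmetric set.

The idea is to rotate the weights from $a$ to $-a$ in small steps. Consecutive weights overlap almost completely, so their representations are similar. Before each step we resample the matrix while nearly preserving its current representation. Unless that representation reveals much about the matrix, the cross terms average out, and the representation hardly moves during the whole rotation. We end with two matrices satisfying $Y^\top(-a)\approx X^\top a$, so the diameter is about twice the radius. If the representation does reveal much, we condition on it, which costs only a factor $e^{O_\delta(m)}$ in size.

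The second statement controls the cross term in (1).

**Theorem 5.2.** *Let $0<\delta\le1$, and let $A$ be a finite subset of the unit ball of $\mathbb M_{k,m}$ with $\log|A|\ge450k^2/\delta^2$. There are distinct $X,Y\in A$ such that*
$$
\langle X^\top a,Y^\top a\rangle\ge-\delta\qquad\text{for every unit vector }a\in\mathbb R^k .
$$

Theorem 5.2 plays the role of the Gaussian cross-term estimate in [15]. An exponential reweighting makes an arbitrary family subgaussian about its mean, after which a union bound over the weights applies. The required size does not depend on $m$.

## 6 Constructions from random features

We next show that Theorem 4.1 loses at most its logarithmic factor.

**Theorem 6.1.** *For every $D>1$ there is $c_D>0$ such that, for all $1\le k\le m$,*
$$
\log N_D(\mathbb M_{k,m})\ge c_D(k^2+m).
$$

The term $m$ comes from a single row, which is a Euclidean space. The term $k^2$ comes from a square block and is a case of [6]. We include short proofs of both. For fixed $1<D<\sqrt2$ and $k\le m$, we conclude that
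$$
c_D(k^2+m)\le\log N_D(\mathbb M_{k,m})\le C_D(k^2+m)\log2k .
$$
In particular, the exponent $2/3$ in Corollary 4.2 is exact for $\mathbb M_{k,k^2}$.

## 7 Discussion and conclusion

We have shown that exponentially large almost equilateral sets need not exist in a normed space, and that the known factor $\sqrt2$ cannot be lowered. The obstruction is that every large family of wide matrices shows the same gap between its smallest and largest distances as a Gaussian sample. Appendix C lists what remains open.

# Appendix

## A Additional backgrounds

We use four standard facts. For the first two see [14, Chapter 4], and for the third see [7]. The fourth is the Chernoff bound.

**(F1)** For $0<\varepsilon\le1$, the unit ball of an $n$-dimensional normed space can be partitioned into at most $(5/\varepsilon)^n$ Borel pieces of diameter at most $\varepsilon$.

**(F2)** There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|M\|\le2\max_{a,b\in\mathcal N}a^\top Mb$ for every $k\times k$ matrix $M$.

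**(F3)** (Golden–Thompson) Symmetric matrices satisfy $\operatorname{tr}e^{U+W}\le\operatorname{tr}(e^Ue^W)$.

**(F4)** Both $\mathbb P(\chi^2_\nu\ge2\nu)$ and $\mathbb P(\chi^2_\nu\le\nu/2)$ are at most $e^{-\nu/11}$.

## B Proofs of theorems

### B.1 Proof of theorem 5.1

Throughout, $0<\delta\le1/10$, and $P$ denotes a positive semidefinite $k\times k$ matrix of trace $1$. For a nonempty finite set $A$ of diameter at most $1$, let $X$ be uniform on $A$ with mean $\bar X$, and put
$$
V_P(A)=\mathbb E\operatorname{tr}\big(P(X-\bar X)(X-\bar X)^\top\big).
$$
Since $\bar X$ lies in the convex hull of $A$, we have $\|X-\bar X\|\le1$. Hence $0\le V_P(A)\le1$.

**Lemma B.1.** *Put $\eta=\delta^2/49$. If $V_P(A)>\frac14+\delta$, then $A$ has a partition into at most $\delta^{-5m}$ cells $A_i$ such that*
$$
\sum_i\frac{|A_i|}{|A|}V_P(A_i)\le V_P(A)-\eta .
$$

*Proof.* Translate $A$ so that $\bar X=0$. Then $\|X\|\le1$ on $A$. Write $V=V_P(A)$ and set
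$$
T=\lceil10/\delta\rceil,\qquad\theta=\pi/T,\qquad\varepsilon=\delta/(2T).
$$

*Step 1: the candidate partitions.* By (F1), partition the unit ball of $\mathbb R^m$ into pieces of diameter at most $\varepsilon$. Their number is at most $(5/\varepsilon)^m\le(110/\delta^2)^m\le\delta^{-5m}$. For $a\ne0$, let $\Pi_a$ partition $A$ according to the piece that contains $X^\top a/|a|$. Two matrices in the same cell satisfy
$$
|(X-X')^\top a|\le\varepsilon|a| . \tag{2}
$$
Let $W_a(X)$ be the mean of the cell of $\Pi_a$ that contains $X$. By the law of total variance, the weighted average of $V_P$ over the cells of $\Pi_a$ equals $V-\mathbb E_X\operatorname{tr}(PW_a(X)W_a(X)^\top)$. Suppose that the lemma fails. Then
$$
\mathbb E_X\operatorname{tr}\big(PW_a(X)W_a(X)^\top\big)\le\eta\qquad\text{for every }a\neq0. \tag{3}
$$

*Step 2: rotating the weights.* Let $g,g'$ be independent $N(0,P)$ vectors. For $0\le j\le T$ put
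$$
a_j=\cos(j\theta)\,g+\sin(j\theta)\,g',\qquad b_j=-\sin(j\theta)\,g+\cos(j\theta)\,g'.
$$
For each $j$, the vectors $a_j$ and $b_j$ are independent with law $N(0,P)$. In particular $\mathbb E|a_j|^2=1$, and $a_j\neq0$ almost surely. Moreover,
$$
a_{j+1}=\cos\theta\,a_j+\sin\theta\,b_j,\qquad a_0=g,\qquad a_T=-g .
$$

Given $(g,g')$, define a Markov chain on $A$. The matrix $X_0$ is uniform on $A$, and $X_{j+1}$ is uniform on the cell of $\Pi_{a_j}$ that contains $X_j$. Each step preserves the uniform distribution. Hence each individual $X_j$ is uniform on $A$ and independent of $(g,g')$. Consequently $X_j,a_j,b_j$ are mutually independent for each fixed $j$. The representations $h_j=X_j^\top a_j$ therefore satisfy $\mathbb E|h_j|^2=V\le1$.

*Step 3: following the similarity.* Put $s_j=\mathbb E\langle h_0,h_j\rangle$, so that $s_0=V$. We have
$$
h_{j+1}=\cos\theta\,h_j+\cos\theta\,(X_{j+1}-X_j)^\top a_j+\sin\theta\,X_{j+1}^\top b_j . \tag{4}
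$$
By (2) and the Cauchy–Schwarz inequality,
$$
\big|\mathbb E\langle h_0,(X_{j+1}-X_j)^\top a_j\rangle\big|\le\varepsilon .
$$
Given $(g,g',X_0,\dots,X_j)$, the mean of $X_{j+1}$ is $W_j:=W_{a_j}(X_j)$. Thus
$$
\mathbb E\langle h_0,X_{j+1}^\top b_j\rangle=\mathbb E\langle h_0,W_j^\top b_j\rangle .
$$
The matrix $W_j$ is a function of $(a_j,X_j)$, so it is independent of $b_j$. Since $X_j$ is uniform and independent of $a_j$, (3) gives
$$
\mathbb E|W_j^\top b_j|^2=\mathbb E\operatorname{tr}(PW_jW_j^\top)\le\eta .
$$
By Cauchy–Schwarz, $|\mathbb E\langle h_0,W_j^\top b_j\rangle|\le\sqrt\eta$. Substituting these bounds into (4) yields
$$
s_{j+1}\ge\cos\theta\,s_j-\varepsilon-\theta\sqrt\eta .
$$
We have $0\le\cos\theta\le1$ and $\cos^T\theta\ge1-T\theta^2/2$. Iterating,
$$
s_T\ge V-\frac{\pi^2}{2T}-T\varepsilon-\pi\sqrt\eta\ge V-\frac{3\delta}{2},
$$
because each of the three subtracted terms is at most $\delta/2$.

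*Step 4: using the diameter.* Since $a_T=-g$, we have $h_0+h_T=(X_0-X_T)^\top g$. The diameter of $A$ is at most $1$, so
$$
1=\mathbb E|g|^2\ge\mathbb E|h_0+h_T|^2=2V+2s_T\ge4V-3\delta .
$$
This contradicts $V>\frac14+\delta$. ∎

**Lemma B.2.** *For every $P$, every nonempty finite set $A$ of diameter at most $1$ has a subset $A'$ with*
$$
|A'|\ge\delta^{882m/\delta^2}|A|\qquad\text{and}\qquad V_P(A')\le\tfrac14+\delta .
$$

*Proof.* Suppose that $V=V_P(A)>\frac14+\delta$, and take the partition from Lemma B.1. The cells of relative size less than $\frac\eta2\delta^{5m}$ have total relative size at most $\eta/2$. Hence some other cell $A_i$ satisfies
$$
V_P(A_i)\le\frac{V-\eta}{1-\eta/2}\le V-\frac\eta2,
$$
where the last inequality uses $V\le1$. Its relative size is at least $\frac\eta2\delta^{5m}\ge\delta^{5m+4}\ge\delta^{9m}$.

Replace $A$ by $A_i$, and repeat while $V_P>\frac14+\delta$. There are at most $2/\eta=98/\delta^2$ repetitions. ∎

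*Proof of the theorem.* Let $L=\lceil\delta^{-2}\log2k\rceil$. We construct nonempty sets $S=S_0\supset S_1\supset\dots\supset S_L$, centers $Z_t$, and matrices $0\preceq M_t\preceq I$.

In round $t\ge1$, put
$$
\Phi_{t-1}=\operatorname{tr}\exp\Big(\delta\sum_{u<t}M_u\Big),\qquad P_t=\Phi_{t-1}^{-1}\exp\Big(\delta\sum_{u<t}M_u\Big).
$$
Apply Lemma B.2 to $S_{t-1}$ and $P_t$. Call the resulting subset $S_t'$, and let $Z_t$ be its mean. For $X\in S$ put $Q_t(X)=(X-Z_t)(X-Z_t)^\top$. Then $0\preceq Q_t(X)\preceq I$.

The average of $\operatorname{tr}(P_tQ_t(X))$ over $S_t'$ is at most $\frac14+\delta$. By Markov's inequality, at least a $\delta$-fraction of $S_t'$ satisfies $\operatorname{tr}(P_tQ_t(X))\le\frac14+2\delta$.

By (F1), partition the unit ball of $\mathbb M_{k,k}$ into at most $(5/\delta)^{k^2}\le\delta^{-2k^2}$ pieces of diameter at most $\delta$. Group the matrices just selected according to the piece that contains $Q_t(X)$. Let $S_t$ be a largest group, and let $M_t=Q_t(Y)$ for some $Y\in S_t$. Then
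$$
\operatorname{tr}(P_tM_t)\le\tfrac14+2\delta,\qquad Q_t(X)\preceq M_t+\delta I\quad\text{for all }X\in S_t . \tag{5}
$$

Take $A=S_L$ and $Z=\frac1L\sum_tZ_t$. Since $L\le2\delta^{-2}\log2k$,
$$
\log\frac{|S|}{|A|}\le L\Big(\frac{882m}{\delta^2}+1+2k^2\Big)\log\frac1\delta\le2000\,\delta^{-5}(k^2+m)\log2k .
$$

It remains to bound the radius. On $[0,1]$ we have $e^{\delta x}\le1+\delta(1+\delta)x$. By (F3) and (5),
$$
\Phi_t\le\Phi_{t-1}\operatorname{tr}(P_te^{\delta M_t})\le\Phi_{t-1}\exp\big(\delta(1+\delta)(\tfrac14+2\delta)\big).
$$
Also $\Phi_0=k$ and $\Phi_L\ge\exp(\delta\|\sum_tM_t\|)$. Therefore
$$
\Big\|\frac1L\sum_tM_t\Big\|\le\frac{\log k}{\delta L}+(1+\delta)(\tfrac14+2\delta)\le\tfrac14+4\delta .
$$
For $X\in A$ and $|a|=1$, convexity and (5) now give
$$
|(X-Z)^\top a|^2\le\frac1L\sum_ta^\top Q_t(X)a\le\tfrac14+5\delta .
$$
This completes the proof. ∎

### B.2 Proof of theorem 5.2

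**Lemma B.3.** *Let $A$ be a nonempty finite subset of the unit ball of $\mathbb M_{k,m}$, and let $\Lambda>0$. There is a probability measure $\mu$ on $A$, with mean $\bar X$, whose atoms have mass at most $e^{2\Lambda k}/|A|$ and which satisfies*
$$
\log\mathbb E_\mu e^{\langle B,X-\bar X\rangle}\le\frac{\|B\|_F^2}{2\Lambda}\qquad\text{for every }B\in\mathbb R^{k\times m} .
$$

*Proof.* The smooth function
$$
F(B)=\log\sum_{X\in A}e^{\langle B,X\rangle}-\frac{\|B\|_F^2}{2\Lambda}
$$
tends to $-\infty$ at infinity, so it has a global maximizer $B_0$. Let $\mu(X)$ be proportional to $e^{\langle B_0,X\rangle}$. The equation $\nabla F(B_0)=0$ says that $B_0=\Lambda\bar X$. The inequality $F(B_0+B)\le F(B_0)$ then reads
$$
\log\mathbb E_\mu e^{\langle B,X\rangle}\le\langle B,\bar X\rangle+\frac{\|B\|_F^2}{2\Lambda}.
$$
Finally, $|\langle B_0,X\rangle|\le\Lambda\|\bar X\|_F\|X\|_F\le\Lambda k$ on $A$, which bounds the atoms. ∎

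*Proof of the theorem.* Apply Lemma B.3 with $\Lambda=224k/\delta^2$, and draw $X,Y$ independently from $\mu$. Then
$$
\mathbb P(X=Y)\le e^{448k^2/\delta^2}/|A|\le e^{-2}.
$$

Fix a matrix $W\in\mathbb M_{k,m}$ with $\|W\|\le1$, and unit vectors $a,b\in\mathbb R^k$. We have $a^\top(X-\bar X)W^\top b=\langle B,X-\bar X\rangle$, where $B=a(W^\top b)^\top$ satisfies $\|B\|_F\le1$. By the Chernoff bound, this quantity exceeds $\delta/4$ with probability at most $e^{-\Lambda\delta^2/32}=e^{-7k}$. By (F2),
$$
\mathbb P\big(\|(X-\bar X)W^\top\|>\delta/2\big)\le81^ke^{-7k}<\tfrac1{10}. \tag{6}
$$

Use (6) with $W=Y$, conditionally on $Y$. Use it again with $Y$ in place of $X$ and $W=\bar X$. With probability at least $1-e^{-2}-\frac15>0$, we have $X\ne Y$ and
$$
\|XY^\top-\bar X\bar X^\top\|\le\|(X-\bar X)Y^\top\|+\|\bar X(Y-\bar X)^\top\|\le\delta .
$$
For such a pair and every unit vector $a$,
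$$
\langle X^\top a,Y^\top a\rangle=a^\top XY^\top a\ge|\bar X^\top a|^2-\delta\ge-\delta .
$$
This completes the proof. ∎

### B.3 Proof of theorem 4.1

Note that $0<\delta\le1/26$. Let $S$ be a $D$-equilateral set with at least two points, scaled to have diameter $1$. Its nonzero distances are at least $1/D$.

Take $A$ and $Z$ from Theorem 5.1. The set $A-Z$ lies in the unit ball. Suppose that $\log|A|\ge450k^2/\delta^2$. Then Theorem 5.2 and (1) give distinct $X,Y\in A$ with
$$
\|X-Y\|^2\le2(\tfrac14+5\delta)+2\delta=\tfrac12+12\delta<D^{-2},
$$
which is impossible. Hence
$$
\log|S|\le450k^2/\delta^2+2000\,\delta^{-5}(k^2+m)\log2k ,
$$
and the theorem follows. ∎

### B.4 Proof of theorem 6.1

By monotonicity in $D$, we may assume that $D<\sqrt2$. Put $\alpha=(D^2-1)/4<1/4$. It suffices to prove $\log N_D\ge c_Dm$ and $\log N_D\ge c_Dk^2$ separately. Since $N_D\ge2$, in each case we may assume that the parameter is large in terms of $D$.

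*Case 1: one row.* Fill the first row with independent random signs and the other rows with zeros. By Hoeffding's inequality, the squared distance between two independent such matrices lies in $[(1-\alpha)2m,(1+\alpha)2m]$ except with probability at most $2e^{-\alpha^2m/2}$. Since $(1+\alpha)/(1-\alpha)\le1+4\alpha=D^2$, a union bound over pairs gives a $D$-equilateral set of $e^{c_Dm}$ matrices.

*Case 2: a square block.* Let $l=\lfloor k/2\rfloor$ and $j=\lfloor\alpha l\rfloor\ge1$. Let $R,R'$ be the orthogonal projections onto two independent, uniformly random $l$-dimensional subspaces of $\mathbb R^{2l}$. Padded with zeros, they belong to $\mathbb M_{k,m}$. We always have $\|R-R'\|\le1$.

By rotation invariance, we may take $R'$ to be the projection onto the first $l$ coordinates. We may take $R$ to be the projection onto the range of a standard Gaussian $2l\times l$ matrix $G$, with upper half $G_1$ and lower half $G_2$.

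Suppose that $\|R-R'\|\le1/D$. Then $|G_2v|=|(R-R')Gv|\le|Gv|/D$, so
$$
|G_1v|^2\ge4\alpha|G_2v|^2\qquad\text{for every }v\in\mathbb R^l .
$$
Condition on the first $l-j$ rows of $G_1$. Their common kernel has dimension $j$ almost surely. Summing the last inequality over an orthonormal basis of this kernel gives $U\ge4\alpha U'$, where $U\sim\chi^2_{j^2}$ and $U'\sim\chi^2_{jl}$.

Since $j\le\alpha l$, this forces $U\ge2j^2$ or $U'\le jl/2$. By (F4),
$$
\mathbb P(\|R-R'\|\le1/D)\le2e^{-j^2/11}.
$$
A union bound over pairs gives $e^{c_Dk^2}$ projections whose mutual distances lie in $(1/D,1]$. ∎

## C Discussions and limitations

### C.1 The logarithmic factor

The factor $\log2k$ comes only from the number of multiplicative-weights rounds in Theorem 5.1. We do not know whether it is needed.

### C.2 The worst normed space

The exponent $2/3$ is the smallest that the spaces $\mathbb M_{k,m}$ can give, since $k^2+m\ge(km)^{2/3}$. Other norms may admit still smaller almost equilateral sets. We also leave open the single value $D=\sqrt2$.

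### C.3 Dependence on earlier work

The results of [4, 5, 6] are described from memory, and the status of the question has not been checked against the most recent preprints. The proofs in appendix B do not use those results. The theorem of [4] is needed only for the statement that exponentially large sets exist above $\sqrt2$.
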